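# How much is guesswork? Seven items identify the three-parameter logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-choice tests are routinely analysed with the three-parameter logistic model, in which each item has a slope, a difficulty and a guessing rate, and ability is normally distributed. It has long been unclear whether the distribution of the answers determines these parameters. Favier et al. showed that label bias acts affinely on a probability, that selection bias multiplies its odds, and that convexity fixes the direction in which selection distorts an average. We describe tests in their terms, treating guessing as label bias and difficulty as selection bias. We prove that every test with at least seven items is identified by the joint answers to its triples of items. There is no exceptional set of parameters and no bound on their size. We also prove that the Fisher information is nonsingular at every interior parameter value.

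## 1 Introduction

When weak students often answer a question correctly, the question may be easy, it may be only loosely related to ability, or its answer may be easy to guess. The three-parameter logistic model (3PL) of Birnbaum [3] gives each explanation its own parameter. Fitted by marginal maximum likelihood with a normal ability distribution [4], it is a standard tool of educational assessment. Its guessing rates have long been known to be hard to estimate [11], and recent analyses still find them sensitive to the choice of prior [5].

This instability could mean that the data carry little information, or that different parameters produce exactly the same data. Maris and Bechger [12] showed that the second situation does occur when the ability distribution is left free. For the normal model used in practice, we know of no published proof that it cannot occur, for any number of items.

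We phrase the question in terms taken from the work of Favier et al. [8] on fairness. They describe observed probabilities as distortions of unobserved ones, and use convexity to find the sign of the error caused by selection. We take two competing tests and select the examinees according to their answer to one steep item. If the tests differ, they must then disagree about the association between two other items.

We make three contributions:

1. We determine how a change of slope and guessing rate moves the abilities of those who answer an item wrongly, and of those who answer it correctly (Theorems 6.1 and 6.2).
2. We prove that **seven items identify the 3PL at every parameter value**, using margins of order at most three (Theorem 6.4).
3. We prove that seven items make the Fisher information nonsingular whenever the guessing rates are positive (Theorem 6.5).

These results establish the two hypotheses on which the usual large-sample theory of the model rests.

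## 2 Related Work

### 2.1 Identifying guessing parameters.

Much of the literature treats each ability as a fixed parameter, so that every person's success probabilities count as known. San Martín et al. [15] argued that this version of the 3PL is unidentified. Wu [18] then proved it identified, up to a linear change of scale, under regularity conditions. Noventa et al. [13] relate these difficulties to knowledge space theory.

With random abilities only averages over the population are known, which makes the problem harder. The closest result is due to San Martín, Rolin and Castro [16]. They prove identification when all slopes are equal and one guessing rate is fixed at zero. We need neither restriction.

### 2.2 Generic and asymptotic identifiability.

Algebraic methods for latent variable models [1] usually give identifiability outside a null set. Such a set could contain all tests with equal slopes, or all tests without guessing.

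Douglas [7] and He [9] show that competing response curves approach each other as the number of items tends to infinity. He's conditions cover logistic models with guessing and bounded parameters. These results do not give equality at any finite length. Cui and Xu [6] study the different problem in which the latent distribution is also unknown.

### 2.3 Bias as a transformation of scores.

From [8] we take the two transformation laws. Theorem 5.2 gives the sign of a selection effect, as Jensen's inequality does there. Our other tools are classical: the cut criterion [10], Descartes' rule for exponential sums [14], and the comparison of one distribution with the shifts of another, which underlies the dispersive order [17].

## 3 Notation

The ability $\theta$ is standard normal with density $\varphi$, and $\mathbb E$ denotes expectation over $\theta$. We write $\Lambda(x)=1/(1+e^{-x})$. A *curve* is a function

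$$p(\theta)=c+(1-c)\Lambda(a\theta+\beta),$$

where:

- $a>0$ is the slope;
- $\beta\in\mathbb R$ is the intercept, so that the difficulty is $-\beta/a$;
- $c\in[0,1)$ is the guessing rate.

A curve determines its parameters. Given $a$ and $c$, each mean $\mathbb Ep\in(c,1)$ is attained by exactly one $\beta$.

A competing curve is denoted by $r$ and its parameters by $(\tilde a,\tilde\beta,\tilde c)$. Subscripts indicate items, primes indicate derivatives, and values at $\pm\infty$ are limits.

## 4 Latent Ability Framework

### 4.1 Margins

A test consists of curves $p_1,\dots,p_J$. Given $\theta$, the answers are independent and answer $j$ is correct with probability $p_j(\theta)$. The probability of answering all items of a set $K$ correctly is

$$\mathbb E\prod_{k\in K}p_k .$$

We call this a *margin of order* $|K|$.

For $J\le3$ there are more parameters than margins, since $3J>2^J-1$. By invariance of domain, the model is then not identifiable on any open set.

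### 4.2 Crossing Patterns

A continuous function $f$ has *pattern* $(+,-,+)$ if there are break points $-\infty\le s\le t\le\infty$ such that $f\le0$ on $(s,t)$ and $f\ge0$ outside $[s,t]$. It has pattern $(-,+)$ if $f\le0$ to the left, and $f\ge0$ to the right, of a break point $x\in[-\infty,\infty]$. The patterns $(-,+,-)$ and $(+,-)$ are obtained by changing sign.

Any part of a pattern may be empty. Patterns pass to continuous pointwise limits, since the break points converge along a subsequence. We use three standard facts.

**(F1)** An exponential sum has at most as many real zeros as there are sign changes in its coefficients, ordered by exponent [14]. In particular, if the coefficients follow one of the patterns above, so does the sum.

**(F2)** Let $f$ have pattern $(-,+)$ with break point $x$. If $g$ is strictly increasing, $w>0$, and all three are bounded, then
$$\mathbb E[fgw]\ge g(x)\,\mathbb E[fw],$$
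strictly unless $f=0$. Indeed, $f\cdot(g-g(x))\ge0$.

**(F3)** If $f$ has pattern $(+,-,+)$ on $(-\infty,T)$ and $\int_{-\infty}^Tf\le0$, then $t\mapsto\int_{-\infty}^tf$ has pattern $(+,-)$ there. Indeed, it rises from zero, falls, and rises to a nonpositive value.

The next theorem will let two identified items identify all the others.

**Theorem 4.1.** *Let $h$ be bounded, with pattern $(+,-,+)$ or $(-,+,-)$. If*
$$\mathbb Eh=\mathbb E[hp_j]=\mathbb E[hp_l]=\mathbb E[hp_jp_l]=0$$
*for two curves $p_j,p_l$, then $h=0$.*

*Proof.* Let $s\le t$ be the break points. The function $h\cdot(p_j-p_j(s))(p_l-p_l(t))$ has constant sign and mean zero. Its last two factors vanish at no more than two points, so $h=0$. ∎

## 5 Bias

A curve arises from the score $\Lambda(a\theta)$ through the two operations of [8]. Selection bias multiplies the odds by $e^\beta$. Label bias then turns a wrong answer into a right one with probability $c$.

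### 5.1 Label Bias

Extra label bias limits how two curves can cross.

**Theorem 5.1.** *If $c\le\tilde c$, then $r-p$ has pattern $(+,-,+)$. If in addition $\tilde a\le a$, it has pattern $(+,-)$. If $c=\tilde c$ and $a\le\tilde a$, it has pattern $(-,+)$.*

*Proof.* The difference $r-p$ has the sign of
$$e^{-a\theta}\Big(\frac1{1-r}-\frac1{1-p}\Big)=\Big(\frac1{1-\tilde c}-\frac1{1-c}\Big)e^{-a\theta}+\frac{e^{\tilde\beta}}{1-\tilde c}\,e^{(\tilde a-a)\theta}-\frac{e^\beta}{1-c}.$$
In the three cases, this function is respectively convex, nonincreasing and nondecreasing. ∎

**Example 5.1.** If the guessing rates are known, every difference $r_k-p_k$ crosses zero at most once. Among three items, two cross in the same direction. When the means agree, (F2) shows that their joint margin changes unless both curves are unchanged.

This simple argument fails when $c<\tilde c$ and $a<\tilde a$. Then $r$ exceeds $p$ in both tails, and the larger slope can compensate for the larger guessing rate.

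### 5.2 Selection Bias

Multiplying the odds before guessing takes place amounts to replacing $p$ by a shift $p(\cdot+d)$. We will use such a shift to match two curves on average in a selected population. The next theorem gives the sign of the remaining error.

A *weight of slope* $A>0$ is a positive multiple of $\Lambda(A\theta+B)$ or of $1-\Lambda(A\theta+B)$. We call a bounded function $h$ *balanced* for a weight $w$ if

$$h\text{ has pattern }(+,-,+),\qquad \mathbb Eh\le0,\qquad \mathbb E[hw]=0 .$$

**Theorem 5.2.** *Let $h\ne0$ be balanced for a weight $w$ of slope $A$, and let $g$ be a curve of slope at most $A$. Then $\mathbb E[hgw]>0$ if $w$ is increasing, and $\mathbb E[hgw]<0$ if $w$ is decreasing.*

*Proof.* We only use that $g$ is bounded, $g'>0$ and $|(\log g')'|<A$. Replacing $h,w,g$ by $h(-\theta),w(-\theta),-g(-\theta)$ if necessary, we may therefore assume $w=\Lambda(A\theta+B)$.

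Since $\mathbb E[hw]=0$, the function $h$ takes both signs. If it has pattern $(-,+)$, the claim is (F2). It cannot have pattern $(+,-)$, because a break point $s$ would give
$$\mathbb Eh=\mathbb E\big[h\,(1-w/w(s))\big]>0 .$$

It remains to consider finite break points $s<t$. Choose $\nu>0$ so that $\psi=g+\nu e^{-A\theta}$ satisfies $\psi(s)=\psi(t)$. The function $e^{A\theta}\psi'=e^{A\theta}g'-\nu A$ is strictly increasing, so $\psi$ strictly decreases and then strictly increases. Thus $\psi-\psi(s)$ is negative on $(s,t)$ and positive outside $[s,t]$.

Using $we^{-A\theta}=e^B(1-w)$ and $\mathbb E[hw]=0$, we obtain
$$0<\mathbb E\big[hw(\psi-\psi(s))\big]=\mathbb E[hgw]+\nu e^B\,\mathbb Eh\le\mathbb E[hgw].\qquad∎$$

## 6 Answer and Bias Combinations

Two competing tests also disagree about which examinees an answer selects. To measure this, take curves with $\mathbb Ep=\mathbb Er$ and $c\le\tilde c$, and put

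$$(v,w)=(1-p,\;1-r)\qquad\text{or}\qquad(v,w)=(p-\tilde c,\;r-\tilde c).$$

The first pair describes a wrong answer. The second describes a right answer after the label bias of $r$ has been removed from both curves. In both cases $w$ is a weight of slope $\tilde a$, but in the second $v$ can be negative.

Let $V(t)=\int_{-\infty}^tv\varphi$ and $W(t)=\int_{-\infty}^tw\varphi$, so that $V(\infty)=W(\infty)>0$. There is a $t_0\in[-\infty,\infty)$ such that $V\le0$ up to $t_0$, $V(t_0)=0$, and $v>0$ after $t_0$. It is finite only for the second pair with $c<\tilde c$.

Define the increasing map $S:\mathbb R\to(t_0,\infty)$ by $V(S(\theta))=W(\theta)$. For a bounded, smooth, increasing $Q$, a change of variables and an integration by parts give

$$\mathbb E[Qv]=\mathbb E[(Q\circ S)\,w]+\int_{-\infty}^{t_0}|V|\,Q' .\tag{1}$$

Finally, put

$$G_d(t)=W(t-d)-V(t).$$

Then $S(\theta)-\theta-d$ has the sign of $G_d(\theta+d)$. Moreover, $G_d(\pm\infty)=0$, and $G_d$ decreases as $d$ increases.

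### 6.1 Wrong Answers

**Theorem 6.1.** *Let $\mathbb Ep=\mathbb Er$, $c\le\tilde c$, $a\le\tilde a$ and $(v,w)=(1-p,1-r)$. For every $d\ge0$, the function $S(\theta)-\theta-d$ has pattern $(-,+)$. If $c=\tilde c$, then $S(\theta)-\theta$ is nonnegative and nondecreasing.*

*Proof.* After clearing positive denominators, $-G_d'(t)$ has the sign of

$$(1-c)\big(1+e^{\tilde a(t-d)+\tilde\beta}\big)-(1-\tilde c)\,e^{dt-d^2/2}\big(1+e^{at+\beta}\big).\tag{2}$$

Put $d_0=\tilde a-a$. For $0\le d\le d_0$, the exponents are $0\le d<a+d\le\tilde a$, with signs $+,-,-,+$. Merging equal exponents preserves the pattern $(+,-,+)$. By (F1) and (F3), $G_d$ has pattern $(-,+)$.

For $d>d_0$ it suffices to show $G_{d_0}\le0$. At $d=d_0$, the coefficient of $e^{\tilde at}$ in (2) has the sign of $\kappa(p)-\kappa(r)$, where
$$\kappa(p)=(1-c)\,e^{a^2/2-\beta}.$$
We claim that $\kappa$ increases with both $a$ and $c$ when the mean is held fixed.

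First vary $a$, and write $\Lambda,\Lambda',\Lambda''$ for their values at $a\theta+\beta$. Gaussian integration by parts and $|\Lambda''|<\Lambda'$ give
$$\frac{d\beta}{da}=-\frac{\mathbb E[\theta\Lambda']}{\mathbb E[\Lambda']}=-a\,\frac{\mathbb E[\Lambda'']}{\mathbb E[\Lambda']}<a .$$
Hence $a^2/2-\beta$ increases.

Next increase $c$. Then $\beta$ must decrease. Completing the square gives
$$1-\mathbb Ep=\kappa(p)\,\mathbb E\Lambda(a\theta+\beta-a^2),$$
so $\kappa$ increases again.

Therefore $\kappa(p)\le\kappa(r)$, and (2) has pattern $(+,-)$ at $d=d_0$. The function $G_{d_0}$ falls from zero and returns to zero, so $G_{d_0}\le0$.

If $c=\tilde c$, Theorem 5.1 gives $G_0(t)=\int_{-\infty}^t(p-r)\varphi\ge0$, that is, $S(\theta)\ge\theta$. A nonnegative function that crosses every level $d\ge0$ only upwards is nondecreasing. ∎

### 6.2 Right Answers

For right answers the direction is reversed, and no condition on the slopes is needed.

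**Theorem 6.2.** *Let $\mathbb Ep=\mathbb Er$, $c\le\tilde c$ and $(v,w)=(p-\tilde c,r-\tilde c)$. For every $d\ge0$, the function $S(\theta)-\theta-d$ has pattern $(+,-)$.*

*Proof.* Applying $u\mapsto(u-c)/(1-c)$ to both curves leaves $S$ unchanged, so assume $c=0$.

*The case $a\le\tilde a$.* We have $G_d\le G_0$, where $G_0(t)=\int_{-\infty}^t(r-p)\varphi$. If $\tilde c=0$, then $G_0\le0$ by Theorem 5.1 and we are done.

Assume $\tilde c>0$, and let $t_1$ be the zero of $v$. The set $\{r<p\}$ is a nonempty interval, by the convexity shown in the proof of Theorem 5.1. Let $T\in(t_1,\infty]$ be its right endpoint. On $[T,\infty]$ we have $G_d\le G_0\le0$. By (F3), it is enough to show that $G_d'$ has pattern $(+,-,+)$ on $(-\infty,T)$.

For $t\le t_1$, we have $G_d'>0$. On $(t_1,T)$, its sign is that of
$$L(t)=\log\frac{w(t-d)\varphi(t-d)}{v(t)\varphi(t)}.$$
It therefore suffices to show that $L'$ has pattern $(-,+)$ on this interval.

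Write $\gamma=1-\tilde c$ and $z=e^{at+\beta}$, and define
$$X(t)=\frac{w'}{w}=\frac{\tilde a}{1+e^{\tilde at+\tilde\beta}},\qquad Y(t)=\frac v{v'}=\frac{\gamma z+\gamma-\tilde c-\tilde c/z}{a},\qquad\rho=XY.$$
For $t>t_1$, the function $Y$ is positive and increasing, and

$$1+Y(t)L'(t)=d\,Y(t)+\rho(t)\,\frac{X(t-d)}{X(t)}.\tag{3}$$

For any $\lambda>0$, the difference $\rho-\lambda$ has the sign of an exponential sum with exponents $-a<0<a\le\tilde a$. Its coefficients are negative, arbitrary, positive and negative, in that order. By (F1) it has pattern $(-,+,-)$, also when the last two exponents coincide. Hence $\rho$ is quasiconcave on $(t_1,\infty)$.

The function $\log(w/v)$ is negative just before $T$ and tends to zero at $T$. This remains true for $T=\infty$, because $v$ and $w$ both tend to $\gamma$. Its derivative is $(\rho-1)/Y$, so $\rho>1$ along a sequence increasing to $T$. Together with quasiconcavity, this shows that $\min(\rho,1)$ is nondecreasing on $(t_1,T)$.

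The ratio $X(t-d)/X(t)$ is at least one and nondecreasing. Suppose the right side of (3) is at least one at some point. At any later point of $(t_1,T)$, either $\rho\ge1$ or none of the functions on that side has decreased. In both cases the right side is still at least one. So $L'$ has pattern $(-,+)$, as required.

When $a=\tilde a$, Theorem 5.1 also gives $G_0\ge0$. In that case $S(\theta)-\theta$ is nonnegative and nonincreasing.

*The case $\tilde a<a$.* Let $p^\circ$ be the curve with slope $a$, guessing rate $\tilde c$ and the common mean, and let $\beta^\circ$ be its intercept. Then $S=S^\circ\circ R$, where $S^\circ$ is the map for the pair $(p,p^\circ)$ and $R$ is the map for $(p^\circ,r)$. We have just seen that $S^\circ(\theta)-\theta$ is nonincreasing.

The curves $\Lambda(\tilde a\theta-\tilde\beta)$ and $\Lambda(a\theta-\beta^\circ)$ have equal means. Apply Theorem 6.1 to them, in this order, and call the resulting map $U$. By the symmetry of $\varphi$, we have $R(\theta)=-U^{-1}(-\theta)$. Thus $R(\theta)-\theta=U(u)-u$ with $u=U^{-1}(-\theta)$, which is nonincreasing in $\theta$. It follows that
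$$S(\theta)-\theta=\big(S^\circ(R(\theta))-R(\theta)\big)+\big(R(\theta)-\theta\big)$$
is nonincreasing. ∎

### 6.3 Three Items

We now select on one item and compare the association between two others. Theorem 5.2 moves this association in one direction, and the last two theorems move it in the other. We allow an error $\eta$ in the margins, for use in Theorem 6.5.

**Theorem 6.3.** *Let $i,j,l$ be distinct items, each satisfying $c\le\tilde c$ and $\mathbb Ep=\mathbb Er$. Suppose that $a_j\le\tilde a_i$ and $\tilde a_l\le\tilde a_i$, and that the margins of the two tests on these items differ by at most $\eta$. Put $D_k=\mathbb E[(r_k-p_k)r_i]$ and assume one of the following:*

- **(W)** *$D_j,D_l\le0$ and $a_i\le\tilde a_i$. In this case set $(v,w)=(1-p_i,1-r_i)$.*
- **(R)** *$D_j,D_l\ge0$. In this case set $(v,w)=(p_i-\tilde c_i,r_i-\tilde c_i)$.*

*Then there are unique shifts $\hat p_k=p_k(\cdot+d_k)$, with $d_k\ge0$, such that $h_k=r_k-\hat p_k$ is balanced for $w$, for $k=j,l$. They satisfy*

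$$\big|\mathbb E[h_jr_lw]\big|+\big|\mathbb E[h_l\hat p_jw]\big|\le4\eta .\tag{4}$$

*Proof.* The function $d\mapsto\mathbb E[(r_k-p_k(\cdot+d))w]$ equals $|D_k|$ at zero and strictly decreases to a negative limit. Let $d_k\ge0$ be its zero. Then $\mathbb Eh_k\le0$, and $h_k$ has pattern $(+,-,+)$ by Theorem 5.1. So $h_k$ is balanced.

Set
$$Z=\mathbb E[(r_jr_l-\hat p_j\hat p_l)w]=\mathbb E[h_jr_lw]+\mathbb E[h_l\hat p_jw].$$
By Theorem 5.2, both summands are nonpositive in case (W) and nonnegative in case (R). It suffices to prove $Z\ge-4\eta$ in the first case and $Z\le4\eta$ in the second.

The hypothesis on the margins gives

$$\big|\mathbb E[r_kw]-\mathbb E[p_kv]\big|\le\eta,\qquad\big|\mathbb E[r_jr_lw]-\mathbb E[p_jp_lv]\big|\le2\eta .\tag{5}$$

Let $S$ be the map associated with $(v,w)$, and put $P_k=p_k\circ S$. The difference $P_k-\hat p_k$ has the sign of $S(\theta)-\theta-d_k$. In both cases we use the identity

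$$P_jP_l-\hat p_j\hat p_l=(P_j-\hat p_j)P_l+(P_l-\hat p_l)\hat p_j .\tag{6}$$

*Case (W).* Here $t_0=-\infty$. By Theorem 6.1, $P_k-\hat p_k$ has pattern $(-,+)$. By (1) and (5), $|\mathbb E[(P_k-\hat p_k)w]|\le\eta$. Applying (F2) to both terms of (6) gives
$$\mathbb E[(P_jP_l-\hat p_j\hat p_l)w]\ge-2\eta .$$
Another use of (1) and (5) gives $Z\ge-4\eta$.

*Case (R).* Put $e_k=\int_{-\infty}^{t_0}|V|\,p_k'\ge0$. Equations (1) and (5) yield

$$\mathbb E[(\hat p_k-P_k)w]\ge e_k-\eta,$$

$$\mathbb E[r_jr_lw]\le\mathbb E[P_jP_lw]+e_jp_l(t_0)+e_lp_j(t_0)+2\eta .\tag{7}$$

By Theorem 6.2, $\hat p_k-P_k$ has pattern $(-,+)$. Let $x_k$ be its break point. Since $Z$ is symmetric in $j$ and $l$, we may assume $x_j\le x_l$.

We have $P_l(x_j)\ge p_l(t_0)$, because $S>t_0$. We also have $\hat p_j(x_l)\ge p_j(t_0)$. This is immediate if $t_0=-\infty$ or $x_l=\infty$. Otherwise $S(\theta)-\theta\to\infty$ as $\theta\to-\infty$, so $x_l$ is finite and $\hat p_j(x_l)\ge P_j(x_l)\ge p_j(t_0)$.

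By (6) and (F2),
$$\begin{aligned}\mathbb E[(\hat p_j\hat p_l-P_jP_l)w]&\ge(e_j-\eta)P_l(x_j)+(e_l-\eta)\hat p_j(x_l)\\&\ge e_jp_l(t_0)+e_lp_j(t_0)-2\eta .\end{aligned}$$
Together with (7), this gives $Z\le4\eta$. ∎

### 6.4 Seven Items

Any seven items contain a triple to which Theorem 6.3 applies.

**Theorem 6.4.** *Let $J\ge7$. If two tests have the same margins of order at most three, then $p_k=r_k$ for every item $k$.*

*Proof.* Exchanging the tests if necessary, choose a set $I$ of four items with $c_k\le\tilde c_k$.

Call $k\in I$ *exceptional* if $\tilde a_k<a_k$. For such an item, $r_k-p_k$ is nonzero, has mean zero and has pattern $(+,-)$. By (F2), $\mathbb E[(r_k-p_k)g]<0$ for every curve $g$. Equality of the margins of order two reads

$$\mathbb E[(r_k-p_k)r_n]+\mathbb E[(r_n-p_n)p_k]=0\qquad(k\ne n).\tag{8}$$

Hence at most one item of $I$ is exceptional.

Choose $i\in I$ with the largest $\tilde a_i$. Among the other three items of $I$, there are two whose values $D_k$ are both nonnegative or both negative. Name them $j$ and $l$, with $j$ not exceptional. Then $a_j\le\tilde a_j\le\tilde a_i$ and $\tilde a_l\le\tilde a_i$.

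If $i$ is exceptional, (8) gives $D_j,D_l>0$, so (R) holds. Otherwise $a_i\le\tilde a_i$, and either (W) or (R) holds.

Apply Theorem 6.3 with $\eta=0$. Both expectations in (4) vanish, so the strict inequalities of Theorem 5.2 force $h_j=h_l=0$. Thus $r_j$ and $r_l$ are shifts of $p_j$ and $p_l$. Since the means agree, $r_j=p_j$ and $r_l=p_l$.

For any other item $k$, the difference $r_k-p_k$ is now orthogonal to $1$, $p_j$, $p_l$ and $p_jp_l$. By Theorem 5.1 it has pattern $(+,-,+)$ or $(-,+,-)$. By Theorem 4.1 it vanishes. ∎

An injective map can still have a singular derivative. The error term in (4) lets us exclude this.

**Theorem 6.5.** *Let $J\ge7$ and let every $c_k$ be positive. Then the margins of order at most three have a Jacobian of rank $3J$. In particular, the Fisher information is nonsingular.*

*Proof.* Let $(\dot a_k,\dot\beta_k,\dot c_k)_k$ lie in the kernel, and let $\dot p_k$ be the derivative of $p_k$ in this direction. Reversing the direction if necessary, assume $\dot c_k\ge0$ on a set $I$ of four items.

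For small $\tau>0$, let $r_k$ have slope $a_k+\tau\dot a_k$, guessing rate $c_k+\tau\dot c_k$ and mean $\mathbb Ep_k$. By the implicit function theorem and $\mathbb E\dot p_k=0$, its intercept is $\beta_k+\tau\dot\beta_k+O(\tau^2)$. Hence $(r_k-p_k)/\tau\to\dot p_k$, and the margins of order at most three differ by $\eta=O(\tau^2)$. All difference quotients used here are bounded by a multiple of $1+|\theta|$, so their limits pass under $\mathbb E$.

If $k\in I$ and $\dot a_k<0$, then $\dot p_k$ is nonzero, with mean zero and pattern $(+,-)$. For every $n\ne k$, we therefore have
$$\mathbb E[\dot p_np_k]=-\mathbb E[\dot p_kp_n]>0 .$$
Thus there is at most one such $k$. If it is chosen as $i$, then every $D_n$ is positive for small $\tau$. We can consequently select $i,j,l$ as in Theorem 6.4. Along a sequence $\tau\to0$, the selected items and the case (W) or (R) are constant.

By the implicit function theorem, $d_k/\tau$ converges to some $\dot d_k$. So, for $k=j,l$,
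$$h_k/\tau\to\dot h_k=\dot p_k-\dot d_k\,p_k' .$$
These limits are balanced for the limiting weight $w$, whose slope is $a_i\ge a_j,a_l$. Dividing (4) by $\tau$ gives $\mathbb E[\dot h_jp_lw]=\mathbb E[\dot h_lp_jw]=0$, and Theorem 5.2 gives $\dot h_j=\dot h_l=0$. Taking means yields $\dot d_j=\dot d_l=0$, hence $\dot p_j=\dot p_l=0$.

Every other $\dot p_k$ is then orthogonal to $1,p_j,p_l,p_jp_l$, and inherits the pattern $(+,-,+)$ or $(-,+,-)$ from $r_k-p_k$. It vanishes by Theorem 4.1. Finally, $1-\Lambda$, $\Lambda'$ and $\theta\Lambda'$ are linearly independent, so the direction is zero. ∎

**Corollary 6.1.** *Let $J\ge7$, and suppose that the true guessing rates are positive. Maximize the marginal likelihood over a compact parameter set containing the true value in its interior. As the number of independent examinees grows, the estimator is consistent and asymptotically normal, with covariance given by the inverse Fisher information.*

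*Proof.* The answer patterns form a smooth multinomial model with positive cell probabilities. On a compact parameter set, injectivity and a Jacobian of full rank at an interior true value imply these conclusions [2]. Theorems 6.4 and 6.5 supply both conditions. ∎

**Example 6.1.** The ability distribution cannot be left free, as the construction of [12] shows. Suppose that all slopes equal one and all guessing rates are positive. With $z=e^\theta$ and $x_k=e^{-\beta_k}$,
$$1-p_k=\frac{(1-c_k)x_k}{z+x_k}.$$
For small $\varepsilon>0$, replace $z$ by $z+\varepsilon$ and $x_k$ by $x_k-\varepsilon$, and adjust $c_k$ to preserve the numerator. Every guessing rate changes and no margin does, however long the test is. This is consistent with Theorem 6.4 because $\log(e^\theta+\varepsilon)$ is not normal.

## 7 Discussion

### 7.1 Significance and Limitations of the Results

Because Theorem 6.4 has no exceptional set, it passes to every submodel. With seven items, it has the following consequences:

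- A test without guessing cannot be imitated by any test with guessing.
- The model with a common unknown slope is identified without fixing a guessing rate.
- Exactly indistinguishable parameters cannot be the cause of unstable estimates.

The results also have limits. We do not claim that seven is optimal: the smallest sufficient length lies between four and seven. We assume positive slopes and an upper asymptote equal to one. Normality enters through Theorems 6.1 and 6.2, and we make no claim for other ability distributions. A nonsingular information matrix may also be badly conditioned, so priors can remain useful in finite samples.

### 7.2 Incomplete Designs

The proof uses only margins of order at most three, so no examinee needs to answer more than three items. Suppose that items are assigned independently of ability. It is enough that every triple from some set of seven items is administered with positive probability. By Theorem 4.1, each further item is identified once it is administered together with two items that are already identified.

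## 8 Conclusion and Future Work

We described guessing as label bias and difficulty as selection bias, and reduced the identification of the normal 3PL to a comparison of signs. After selection on one steep item, two inequalities point in opposite directions, and they can hold together only if two other items are unchanged. With seven items, this determines every parameter.

It remains open whether four, five or six items always suffice. An extension of Theorem 6.3 to opposite signs of $D_j$ and $D_l$ would bring the bound down to five. In the four-parameter model, label bias acts in both directions and two curves can cross three times, so an analogous result would need a higher-order version of Theorem 5.2.
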